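\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tp}{^{\mathrm t}}
\numberwithin{equation}{section}

\title{Conformal Geometry and Exact Sequential Equivalence of Statistical Models of Finite Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines when two statistical models become exactly the same experiment after each is sampled with a suitable randomized stopping rule. The models have a compact parameter space, and their log-likelihood ratios lie in a common finite-dimensional group and satisfy moment and nonsingularity conditions. When the group is a vector space, such rules exist if and only if the two Kullback--Leibler divergences differ by a gauge function. The conformal class of the divergence is therefore a complete invariant. A criterion is also given for discrete and mixed groups. In all these cases, for every $p\ge1$, the rules can be given finite $p$-th moments if and only if the unit level sets of two Laplace transforms have contact of order $\lfloor2p\rfloor$ along the model. The results are applied to finitely many hypotheses, to the von Mises--Fisher and hyperboloid models, and to an anisotropic curved exponential family.
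\end{abstract}

\section{INTRODUCTION}

A stopping rule changes the sampling distribution of a statistical model but leaves the likelihood function of the data as it is. It is natural to ask how much of a model survives this freedom. In particular, two different models might yield the same experiment when each is stopped in an appropriate way.

Okamoto, Amari and Takeuchi (1991) found that a stopping rule acts on a statistical manifold as a conformal transformation, whose gauge function $\nu$ is the expected sample size. Kurose (1994) studied the corresponding change of a divergence, which is multiplication by a function of one argument. Kumon, Takemura and Takeuchi (2011, 2014) developed this geometry for sequential estimation and testing. Their second article asks when a stopped model can be an exponential family, and identifies the anisotropic part of the exponential curvature as an obstruction which stopping does not remove. These works derive invariants of sequential sampling. They do not decide whether two models with the same invariants can actually be made equal.

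This article solves that converse problem for models of finite type in a common frame, as defined in Section 2. Roughly, the parameter space is compact, and the log-likelihood ratios of both models are random elements of one group $\R^a\times\Z^{d-a}$, with exponential moments and a nonsingular convolution power. Any two models on finite sample spaces with positive continuous probabilities are covered. So are any two sufficiently regular continuous models of finitely many hypotheses, and pairs of curved exponential families with the same likelihood functions. We call two models sequentially equivalent if randomized stopping rules turn them into equivalent experiments in the sense of Blackwell. No approximation and no loss of information is allowed.

When the group is $\R^d$, we prove that sequential equivalence holds if and only if the Kullback--Leibler divergences satisfy
\begin{align}\label{eq:conf}
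D'(u,u_1)=\nu(u)D(u,u_1)\quad\text{for all }u,u_1
\end{align}
with a positive function $\nu$. More invariants appear when the sample sizes must have moments, and we find all of them for every moment of order at least one. Each model determines a convex hypersurface, on which the Laplace transform of its log-likelihood equals one. Rules with finite $p$-th moments exist exactly when the two hypersurfaces have contact of order $\lfloor2p\rfloor$ along the model. One consequence is that two models with the same divergence and different anisotropy can be sequentially equivalent, though not with finite expected sample sizes.

The closest statistical results are one-sided comparisons. Mu et al. (2021) characterize dominance of generic dichotomies in large fixed samples by R\'enyi divergences. Li and Liu (2026) rank experiments under sequential sampling, and use Kullback--Leibler divergences to bound the cost of reproducing a terminal experiment from another source. Here each stopped experiment must reproduce the other. Our theorem resembles the theory of finitary codes, where entropy is a complete invariant (Keane and Smorodinsky, 1979) and moment conditions on the coding length create further invariants (Parry, 1979; Harvey and Peres, 2011).

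The hypersurface comes from the fundamental identity of Wald (1944). It is also the Martin boundary of a lattice random walk (Ney and Spitzer, 1966), and it underlies the reciprocity of exponential families in Letac and Mora (1990). Our construction repeatedly stops the common part of two measures, an idea taken from maximal coupling and from the filling scheme of Rost (1971). The sharp moment bound comes from a cancellation in the unstopped parts, which makes them contract from one scale to the next.

The article is arranged as follows. Section 2 defines the models and records standard facts as propositions. Section 3 introduces the invariants, states the main theorem and proves necessity. Section 4 constructs almost surely finite stopping rules, and Section 5 constructs rules with prescribed moments. Section 6 treats examples, and Section 7 discusses what remains open. Two limit calculations are placed in the appendices.

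\section{PRELIMINARIES}

Let the parameter space $U$ be a compact metric space. A \textit{frame} consists of a group $\Lambda=\R^a\times\Z^{d-a}$ and a continuous map $\xi:U\to\R^d$ such that $u\mapsto\xi(u)\cdot y$ is nonconstant for every nonzero $y\in\Lambda$. We write $\lambda$ for the product of Lebesgue measure and counting measure on $\Lambda$.

\begin{definition}
A model $M=\{f(x,u)\ |\ u\in U\}$ on a standard Borel space is of finite type in the frame $(\Lambda,\xi)$ if its densities with respect to a $\sigma$-finite measure are
\begin{align}\label{eq:model}
f(x,u)=\exp\{\xi(u)\cdot y(x)\},\quad y(x)\in\Lambda,
\end{align}
and the image $\mu$ of that measure under $y$ satisfies the following conditions.
\begin{enumerate}
\item[(a)] $L(\xi)=\int e^{\xi\cdot y}\mu(dy)$ is finite in a neighborhood of $\xi(U)$.
\item[(b)] Some convolution power $\mu^{*n}$, $n\ge1$, is not singular with respect to $\lambda$.
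\item[(c)] $\mu$ is not concentrated at the origin.
\end{enumerate}
\end{definition}

A curved exponential family $\exp\{\theta(u)\cdot x-\psi(\theta(u))\}$ takes the form (\ref{eq:model}) with $y(x)=(x,1)$ and $\xi=(\theta,-\psi)$. Other frames are described in Theorem \ref{th:frame} and Section 6.

For any measure $\alpha$ on $\Lambda$ we put $\alpha_u(dy)=e^{\xi(u)\cdot y}\alpha(dy)$. Thus $\mu_u$ is the law of $Y=y(X)$ under $u$. With $v_u=E_u[Y]$, the Kullback--Leibler divergence is
\begin{align}\label{eq:KL}
D(u,u_1)=\{\xi(u)-\xi(u_1)\}\cdot v_u .
\end{align}
By (c) the distributions in $M$ are not all equal, so $v_u\ne0$ for every $u$. Let $\Gamma$ be the closed subgroup generated by the support of $\mu$, and let $V$ be its linear span. By (b), $\Gamma$ is open in $\Lambda$, so it is the product of $\R^a$ and a subgroup of $\Z^{d-a}$.

Let $X_1,X_2,\dots$ be independent observations and $S_n=\sum_{i\le n}y(X_i)$. A \textit{stopping rule} is a possibly randomized stopping time $\tau$, not depending on $u$, with $1\le\tau<\infty$ almost surely under every $u$. The stopped experiment $M^\tau$ consists in observing $(\tau,X_1,\dots,X_\tau)$. Throughout, a prime marks an object belonging to a second model $M'$.

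\begin{definition}
Two models $M$ and $M'$ on $U$ are sequentially equivalent if there are stopping rules $\tau$ and $\tau'$ such that each of $M^\tau$ and $M'^{\tau'}$ is the image of the other under a Markov kernel not depending on $u$.
\end{definition}

The likelihood in $M^\tau$ is $\exp\{\xi(u)\cdot S_\tau\}$, so $S_\tau$ is sufficient. By the definition of a frame, $S_\tau$ is a one-to-one function of finitely many likelihood ratios. Equivalent experiments have the same joint laws of likelihood ratios (Blackwell, 1951; Torgersen, 1991). This gives the following reformulation.

\begin{proposition}\label{pr:eq}
For models in a common frame, $M^\tau$ and $M'^{\tau'}$ are equivalent if and only if $S_\tau$ and $S'_{\tau'}$ have the same law under every $u$.
\end{proposition}

We use two inequalities for stopped sums (Gut, 2009, Section 1.5).

\begin{proposition}\label{pr:gut}
Let $W_1,W_2,\dots$ be identically distributed and adapted to a filtration, each independent of the preceding $\sigma$-field. For a stopping time $\tau$ and $p\ge1$,
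\[
E\Big|\sum_{i\le\tau}W_i\Big|^p\le C_pE|W_1|^p\,E[\tau^p].
\]
If $E[W_1]=0$, then also $E|\sum_{i\le\tau}W_i|^{2p}\le C_pE|W_1|^{2p}E[\tau^p]$.
\end{proposition}

It is convenient to take observations at the arrival times of an auxiliary Poisson process of rate one. This is only a form of randomization. Let $Z_t$ be the sum of the $y(X_i)$ obtained by time $t$. Its mean is $tv_u$ and its covariance is $tB_u$, where $B_u=E_u[YY\tp]$ is positive definite on $V$. Write $\varphi_B$ for the centered normal density with covariance $B$ on the range of $B$. The next statement is a version of the local limit theorem (cf.\ Stone, 1967). Appendix 1 proves it with the uniformity that we need.

\begin{proposition}\label{pr:llt}
The law of $Z_t$ under $u$ dominates a measure $p_{u,t}\lambda$ on $\Gamma$, where $p_{u,t}\ge0$ and
\begin{align}\label{eq:llt}
p_{u,t}(z)=c_\Gamma\,\varphi_{tB_u}(z-tv_u)+o(t^{-\dim V/2})\quad\text{as }t\to\infty,
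\end{align}
uniformly in $z\in\Gamma$ and $u\in U$. Here $c_\Gamma>0$ and $c_\Lambda=1$. If $\Gamma_0$ is an open subgroup of $\Gamma$ and $\Gamma/\Gamma_0$ has rank $q$, then
\begin{align}\label{eq:return}
P_u(y+Z_t\in\Gamma_0)\le C(1+t)^{-q/2},\quad y\in\Gamma,\ u\in U,\ t\ge0 .
\end{align}
\end{proposition}

\section{CONFORMAL INVARIANTS OF SEQUENTIAL SAMPLING}

We call ${\cal W}=\{\xi\ |\ L(\xi)=1\}$ the \textit{Wald hypersurface} of $M$. It contains $\xi(U)$, and its normal at $\xi(u)$ is $v_u$. For a fixed $u$ put
\[
e=v_u/|v_u|,\quad s(y)=y\cdot e,\quad y^\perp=y-s(y)e .
\]
By the implicit function theorem, ${\cal W}$ consists near $\xi(u)$ of the points $\xi(u)+\zeta-\phi_u(\zeta)e$, where $\zeta\in e^\perp$ is small and $\phi_u$ is analytic with $\phi_u(0)=0$. In other words,
\begin{align}\label{eq:phi}
E_u\exp\{\zeta\cdot Y^\perp-\phi_u(\zeta)s(Y)\}=1 .
\end{align}
Differentiation shows that $\nabla\phi_u(0)=0$ and that the Hessian of $\phi_u$ at zero is
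\begin{align}\label{eq:Sigma}
\Sigma_u=E_u[Y^\perp(Y^\perp)\tp]/|v_u| .
\end{align}

Let $M$ and $M'$ have a common frame. We say that ${\cal W}$ and ${\cal W}'$ have \textit{contact of order one} if
\begin{align}\label{eq:tangent}
v'_u=\nu(u)v_u,\quad \nu(u)>0,\quad\text{for all }u\in U .
\end{align}
This is tangency along $\xi(U)$, since positivity of the factor follows from (\ref{eq:KL}). They have \textit{contact of order $k$} if, in addition, $\phi_u(\zeta)-\phi'_u(\zeta)=O(|\zeta|^{k+1})$ for every $u$. The main result is the following.

\begin{theorem}\label{th:main}
Let $M$ and $M'$ be models of finite type in a common frame.
\begin{enumerate}
\item[(i)] They are sequentially equivalent if and only if ${\cal W}$ and ${\cal W}'$ have contact of order one and $V\cap V'$ has codimension at most two in both $V$ and $V'$.
\item[(ii)] Let $p\ge1$. They are sequentially equivalent by rules with $E_u[\tau^p]<\infty$ and $E_u[\tau'^p]<\infty$ for all $u$ if and only if ${\cal W}$ and ${\cal W}'$ have contact of order $\lfloor2p\rfloor$.
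\item[(iii)] They are sequentially equivalent by rules having all moments finite for all $u$ if and only if ${\cal W}$ and ${\cal W}'$ coincide in a neighborhood of $\xi(U)$.
\end{enumerate}
In (ii) and (iii) the rules can be chosen so that each of the stated moments is bounded on $U$, and necessarily $E_u[\tau]=\nu(u)E_u[\tau']$.
\end{theorem}

The proof uses a family of polynomials. In an orthonormal basis of $e^\perp$, define $H_\gamma=H_{\gamma,u}$ for multi-indices $\gamma$ by
\begin{align}\label{eq:H}
\exp\{\zeta\cdot y^\perp-\phi_u(\zeta)s(y)\}=\sum_\gamma H_\gamma(y)\frac{\zeta^\gamma}{\gamma!}.
\end{align}
Give weight one to the coordinates of $y^\perp$ and weight two to $s(y)$. Since $\phi_u$ has no constant or linear term, $H_\gamma$ has weighted degree at most $|\gamma|$. Its coefficients are bounded in $u$ and involve only derivatives of $\phi_u$ of order at most $|\gamma|$. By (\ref{eq:phi}),
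\begin{align}\label{eq:harm}
E_u[H_\gamma(y+Y)]=H_\gamma(y).
\end{align}

\begin{proof}[Proof of necessity in Theorem \ref{th:main}]
Suppose that $S_\tau$ and $S'_{\tau'}$ have the same law $\rho_u$. Applying $\tau$ repeatedly to fresh observations gives a subsequence of $(S_n)$ which is a random walk with step law $\rho_u$. By the strong law for $S_n$, its direction converges almost surely to $v_u/|v_u|$. The same argument gives the limit $v'_u/|v'_u|$, so (\ref{eq:tangent}) holds.

Next, $\rho_u$ is carried by $\Gamma_0=\Gamma\cap\Gamma'$. The image of $(S_n)$ in $\Gamma/\Gamma_0$ therefore returns to zero almost surely. Its steps generate that group, and a genuinely three- or higher-dimensional random walk is transient (Chung and Fuchs, 1951). Hence $\Gamma/\Gamma_0$ has rank at most two. Since $\Gamma$ and $\Gamma'$ are open subgroups of $\Lambda$, the span of $\Gamma_0$ is $V\cap V'$. The rank is thus the codimension of $V\cap V'$ in $V$. The same holds for $V'$, which proves necessity in (i).

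Now suppose that the $p$-th moments are finite, and put $k=\lfloor2p\rfloor$. Wald's identity gives
\[
\int s\,d\rho_u=|v_u|E_u[\tau]=|v'_u|E_u[\tau']>0,
\]
which is the relation between the expected sample sizes. By Proposition \ref{pr:gut} and Doob's inequality, both $\sup_{n\le\tau}|S_n^\perp|^{2p}$ and $\sup_{n\le\tau}|s(S_n)|^p$ are integrable. Optional stopping therefore applies to the martingales $H_\gamma(S_n)$ with $|\gamma|\le k$, and likewise to $H'_\gamma(S'_n)$. We obtain
\[
\int H_\gamma\,d\rho_u=\int H'_\gamma\,d\rho_u=0,\quad 1\le|\gamma|\le k .
\]
Let $2\le j\le k$, and suppose that $\phi_u$ and $\phi'_u$ have the same derivatives at zero of order less than $j$. For $|\gamma|=j$, (\ref{eq:H}) gives
\[
H_\gamma-H'_\gamma=-\{\partial^\gamma\phi_u(0)-\partial^\gamma\phi'_u(0)\}\,s .
\]
Integration against $\rho_u$ shows that the derivatives of order $j$ also agree. Induction proves necessity in (ii), and analyticity then proves it in (iii).
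\end{proof}

Sufficiency is proved in Sections 4 and 5. The first two orders of contact have a direct statistical meaning. By a \textit{contrast} we mean a finite sum $\ell_c=\sum_ic_i\log f(X,u_i)$ with $\sum_ic_i=0$.

\begin{corollary}\label{co:KL}
In Theorem \ref{th:main}, suppose that $\xi(U)$ affinely spans $\R^d$ and that $V=V'$. Both conditions hold when $\Lambda=\R^d$. Then $M$ and $M'$ are sequentially equivalent if and only if (\ref{eq:conf}) holds with a positive function $\nu$. The rules can have finite expectations if and only if, in addition,
\[
\mathrm{Var}_u[\ell'_c]=\nu(u)\mathrm{Var}_u[\ell_c]
\quad\text{for all $u$ and all contrasts with }E_u[\ell_c]=0 .
\]
\end{corollary}

\begin{proof}
The contrasts are exactly the linear functions of $Y$. By (\ref{eq:KL}), conditions (\ref{eq:conf}) and (\ref{eq:tangent}) are the same. By (\ref{eq:Sigma}), the condition on variances says that $\Sigma_u=\Sigma'_u$.
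\end{proof}

For discrete and absolutely continuous models, the assumption of a common frame loses no equivalences.

\begin{theorem}\label{th:frame}
Let $M$ and $M'$ be of finite type in possibly different frames over $U$, with $\mu\ll\lambda$ and $\mu'\ll\lambda'$. If they are sequentially equivalent, they are of finite type in a common frame. Any two nonconstant models on finite sample spaces, with positive probabilities continuous in $u$, are of finite type in a common frame.
\end{theorem}

\begin{proof}
Fix $u_0$, and identify $y\in\Lambda$ with the function $\{\xi(\cdot)-\xi(u_0)\}\cdot y$ in $C(U)$. Do the same for $\Lambda'$. The vector parts of the two groups become subspaces $F$ and $F'$. Under $u_0$, the common law of the stopped log-likelihood ratio is carried by countably many translates of $F$ and is absolutely continuous on each. The same is true for $F'$. Some intersection of two translates has positive mass, which forces $F=F'$.

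The group $(\Lambda+\Lambda')/F$ is finitely generated and torsion free. Hence $\Lambda+\Lambda'$ is the direct sum of $F$ and a free abelian group of finite rank. In the resulting coordinates, evaluation at $u$ is a linear functional depending continuously on $u$. This defines a common frame, with the distributions at $u_0$ as base measures. Conditions (a)--(c) persist, because the old groups are embedded linearly as open subgroups.

For finite sample spaces, use in the same way the group generated by the finitely many log-likelihood ratio functions of the two models.
\end{proof}

\section{EQUIVALENCE UNDER FINITE STOPPING RULES}

\subsection{The matching scheme}

Both constructions proceed in rounds. In a round, the experimenter starts from the current sum $y$ and takes an almost surely finite number of further observations, by a rule which may depend on $y$ but not on $u$. By (\ref{eq:model}), the new sum has a law of the form
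\[
K_u(y,dz)=e^{\xi(u)\cdot(z-y)}K(y,dz),
\]
where $K$ does not depend on $u$. In particular $(\alpha K)_u=\alpha_uK_u$.

Given rounds $K_j$ for $M$ and $K'_j$ for $M'$, put $\alpha_0=\mu$, $\alpha'_0=\mu'$ and
\begin{align}\label{eq:scheme}
\rho_j=\alpha_{j-1}K_j\wedge\alpha'_{j-1}K'_j,\quad
\alpha_j=\alpha_{j-1}K_j-\rho_j,\quad
\alpha'_j=\alpha'_{j-1}K'_j-\rho_j,
\end{align}
where $\wedge$ denotes the minimum of measures. The rule $\tau$ takes one observation and then plays the rounds in turn. If round $j$ ends at $z$, it stops with probability $\{d\rho_j/d(\alpha_{j-1}K_j)\}(z)$. The rule $\tau'$ is defined in the same way. Neither rule depends on $u$.

Under $u$, both rules stop the same measure $\rho_{j,u}$ in round $j$. They therefore have the same probability
\[
\pi_j(u)=\alpha_{j,u}(\Lambda)=\alpha'_{j,u}(\Lambda)
\]
of continuing beyond it. If $\pi_j(u)\to0$ for all $u$, then $S_\tau$ and $S'_{\tau'}$ both have law $\sum_j\rho_{j,u}$, and Proposition \ref{pr:eq} gives sequential equivalence.

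\subsection{Contact of order one}

\begin{proof}[Proof of sufficiency in Theorem \ref{th:main}(i)]
Put $\Gamma_0=\Gamma\cap\Gamma'$, $d_0=\dim(V\cap V')$ and $q=\dim V-d_0\le2$. By (\ref{eq:tangent}), the direction $e$ is common to the two models and lies in $V\cap V'$.

For $\varepsilon>0$ and large $T$, define a round as follows. During the time interval $[T,T^2]$ an auxiliary clock rings at rate
\[
r(t)\,1\{y+Z_t\in\Gamma_0\},\quad r(t)=\frac{\varepsilon\,t^{q/2-1}}{\log T}.
\]
The round ends at the first ring, or at time $T^2$ if there is none. The round for $M'$ uses $q'=\dim V'-d_0$.

Let $N$ be the number of rings if the process is continued up to time $T^2$. The expected number of rings at positions in a set $A$ is
\[
J_u(y,A)=\int_T^{T^2}r(t)P_u(y+Z_t\in A\cap\Gamma_0)\,dt .
\]
The part of $J_u(y,\cdot)$ due to the first ring is dominated by $K_u(y,\cdot)$. The rest has mass at most $E_u\binom N2$, and by (\ref{eq:return}),
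\[
E_u\binom N2\le C\int_T^{T^2}r(t)t^{-q/2}\int_t^{T^2}r(t_1)(1+t_1-t)^{-q/2}\,dt_1\,dt .
\]
Since $q\le2$, we have $t_1^{q/2-1}\le(1+t_1-t)^{q/2-1}$. The inner integral is thus at most $2\varepsilon$, and
\begin{align}\label{eq:second}
E_u\binom N2\le C_1\varepsilon^2 .
\end{align}

We next bound $J_u$ from below on the set
\[
G_{u,T}=\{z\in\Gamma_0\ |\ T^{4/3}\le s(z)\le T^{5/3},\ |z^\perp|\le s(z)^{1/2}\}.
\]
Let $y\in\Gamma$ range over a fixed bounded set, and let $T$ be large. If $z\in G_{u,T}$ and $|t-s(z)/|v_u||\le s(z)^{1/2}$, then $t\in[T,T^2]$ and $|z-y-tv_u|\le C\sqrt t$. Hence (\ref{eq:llt}) gives $p_{u,t}(z-y)\ge c\,s(z)^{-(d_0+q)/2}$. Integrating over these $t$, we obtain
\begin{align}\label{eq:minor}
J_u(y,\cdot)\ge\varepsilon\,\omega_{u,T},\quad
\omega_{u,T}(dz)=\frac{c}{\log T}\,s(z)^{-(d_0+1)/2}1_{G_{u,T}}(z)\lambda(dz).
\end{align}
The codimension has cancelled, so the same $\omega_{u,T}$ serves for $M'$ if $c$ is small enough.

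Each full slice $R\le s(z)<2R$ of $G_{u,T}$ has $\lambda$-measure at least $cR^{(d_0+1)/2}$, and there are of order $\log T$ disjoint slices. Thus $\omega_{u,T}$ has mass at least $c_1>0$. The constants $c_1$ and $C_1$ can be taken to serve for both models. They do not depend on $u$, $\varepsilon$ or the bounded set, which affects only how large $T$ must be.

Suppose that $\alpha_{j-1}$ and $\alpha'_{j-1}$ have been constructed. If they vanish there is nothing left to do. Otherwise $\pi_{j-1}$ is bounded away from zero on $U$. The preceding rounds have bounded durations, so $\alpha_{j-1,u}$ and $\alpha'_{j-1,u}$ have second moments bounded in $u$. Hence one bounded set carries at least half of the mass of each of these measures for every $u$. Choose $T$ so that (\ref{eq:minor}) holds on this set. Then (\ref{eq:second}) and (\ref{eq:minor}) give
\[
\rho_{j,u}(\Lambda)\ge\big(\tfrac12c_1\varepsilon-2C_1\varepsilon^2\big)\pi_{j-1}(u).
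\]
With $\varepsilon=c_1/(8C_1)$ we get $\pi_j\le(1-c_1\varepsilon/4)\pi_{j-1}$ in every round. Therefore $\pi_j\to0$.
\end{proof}

\section{EQUIVALENCE UNDER MOMENT CONDITIONS}

In this section the Wald hypersurfaces have contact of order $k\ge2$. Then $\Sigma_u=\Sigma'_u$, and $H_\gamma=H'_\gamma$ for $|\gamma|\le k$.

\subsection{Reduction to a common group}

By (\ref{eq:Sigma}), $V$ is spanned by $v_u$ and the range of $\Sigma_u$. Hence $V=V'$, and $\Gamma_0=\Gamma\cap\Gamma'$ has finite index $N$ in $\Gamma$. Let $\tau_0=\min\{n\ge1\ |\ S_n\in\Gamma_0\}$. This is a return time of an irreducible walk on a finite group, and it has a geometric tail uniformly in $u$. We regard a block of $\tau_0$ observations as one observation, with associated measure $\tilde\mu$ on $\Gamma_0$ and Laplace transform $\tilde L$.

The Cauchy--Schwarz inequality gives
\[
\tilde L(\xi(u)+\zeta)\le\sum_nP_u(\tau_0=n)^{1/2}L(\xi(u)+2\zeta)^{n/2}<\infty
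\]
for small $\zeta\in\R^d$. For $\xi\in{\cal W}$, the walk with step law $e^{\xi\cdot y}\mu(dy)$ also returns to $\Gamma_0$, so $\tilde L(\xi)=1$. The block has mean $E_u[\tau_0]v_u$, and it follows that the functions $\phi_u$ are unchanged.

The restriction of $\mu^{*n}$ to $\Gamma_0$ is at most $\sum_{j\le n}\tilde\mu^{*j}$. Some $\mu^{*n}$ is nonsingular on a coset of $\Gamma_0$, so $\mu^{*nN}$ is nonsingular on $\Gamma_0$ itself. Thus $\tilde\mu$ satisfies (b). The semigroup ${\cal S}=\bigcup_n\mathrm{supp}\,\mu^{*n}$ has interior points, so ${\cal S}-{\cal S}=\Gamma$. If $y=y_1-y_2\in\Gamma_0$ with $y_1,y_2\in{\cal S}$, then $y$ is also the difference of the elements $y_1+(N-1)y_2$ and $Ny_2$ of ${\cal S}\cap\Gamma_0$. Hence the support of $\tilde\mu$ generates $\Gamma_0$.

We treat $M'$ in the same way. By Proposition \ref{pr:gut}, a bound on the $p$-th moment of the number of blocks gives one on the number of observations. After restricting to $V$ and changing coordinates linearly, we may therefore assume that
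\[
\Gamma=\Gamma'=\Lambda .
\]
In particular $\Sigma_u$ is positive definite on $e^\perp$, uniformly in $u$.

\subsection{A round at scale $T$}

For $T\ge1$ define a round $K_T$, started from $y$, in three steps.
\begin{enumerate}
\item Observe for time $\sqrt T$, obtaining an increment $z_0$. Let $\hat v$ be a measurably chosen point of $\{v_u\ |\ u\in U\}$ nearest to $z_0/\sqrt T$.
\item Let $\hat s$ be the point of $[-T/2,T/2]$ nearest to $y\cdot\hat v/|\hat v|$, and draw $b$ uniformly from $[T,2T]$.
\item Observe for a further time $(b-\hat s)/|\hat v|$.
\end{enumerate}
Define $K'_T$ similarly from the vectors $v'_u$. Both rounds aim at a value of $s$ which is uniform on $[T,2T]$, although the two walks have different speeds.

For a fixed $u$, put $[y]=|y^\perp|+|s(y)|^{1/2}$. This function is subadditive. The duration of each observation period is at most $CT$ and is fixed before that period starts. Hence the increment $\Delta$ of the round and its number $n_T$ of observations satisfy
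\begin{align}\label{eq:mom}
E_u\big([\Delta]^r\big)\le C_rT^{r/2},\quad E_u(n_T^r)\le C_rT^r,\quad r\ge1,
\end{align}
uniformly in $u$ and $y$. For the same reason, (\ref{eq:harm}) gives
\begin{align}\label{eq:KH}
K_{T,u}H_\gamma=K'_{T,u}H_\gamma=H_\gamma,\quad|\gamma|\le k .
\end{align}
We measure a signed measure $\eta$ by the norm
\[
\|\eta\|_T=\int\big(1+[z]/\sqrt T\big)^{k+1}|\eta|(dz).
\]
The next lemma says that a round remembers its starting point mainly through the polynomials $H_\gamma$.

\begin{lemma}\label{le:round}
There are a constant $C_k$, a function $\varepsilon_k(T)$ tending to zero as $T\to\infty$, and signed measures $\eta_\gamma=\eta_{\gamma,u,T}$ of finite norm such that
\begin{align}\label{eq:expand}
\Big\|K_{T,u}(y,\cdot)-\sum_{|\gamma|\le k}H_\gamma(y)\eta_\gamma\Big\|_T
\le\varepsilon_k(T)+C_k\big([y]/\sqrt T\big)^{k+1}
\end{align}
for all $u\in U$, $y\in\Lambda$ and $T\ge1$. The same inequality holds for $K'_{T,u}$ with the same $\eta_\gamma$.
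\end{lemma}

\begin{proof}
Use the scaled coordinates
\[
\bar y=(w_0,s_0)=(y^\perp/\sqrt T,\ s(y)/T),\quad
\bar z=(w_1,s_1)=(z^\perp/\sqrt T,\ s(z)/T).
\]
For $[y]\le\sqrt T/2$, so that $|w_0|\le1/2$ and $|s_0|\le1/4$, put
\begin{align}\label{eq:Q}
\begin{split}
g(\bar y;\bar z)&=1_{[1,2]}(s_1)\,\varphi_{(s_1-s_0)\Sigma_u}(w_1-w_0),\\
Q_{T,u}(y,dz)&=T^{-(d+1)/2}g(\bar y;\bar z)\lambda(dz).
\end{split}
\end{align}
When $d=1$ the normal factor is one. Appendix 2 shows that
\begin{align}\label{eq:limit}
\sup_u\ \sup_{[y]\le\sqrt T/2}\|K_{T,u}(y,\cdot)-Q_{T,u}(y,\cdot)\|_T\to0 .
\end{align}
Since $\Sigma_u=\Sigma'_u$, the same holds for $K'_{T,u}$.

Let $h_\gamma(w_0,s_0)$ be the polynomials defined as in (\ref{eq:H}) by the generating function $\exp(\zeta\cdot w_0-\frac12s_0\zeta\tp\Sigma_u\zeta)$. The function $g$ satisfies
\[
\partial_{s_0}g=-\tfrac12\partial_{w_0}\tp\Sigma_u\partial_{w_0}g .
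\]
Expand $g$ about $\bar y=0$, keep the terms of weighted degree at most $k$, and use this equation to replace the derivatives in $s_0$. The result is
\[
g(\bar y;\bar z)=\sum_{|\gamma|\le k}h_\gamma(\bar y)\frac{\partial_{w_0}^\gamma g(0;\bar z)}{\gamma!}
+O\Big(\big([y]/\sqrt T\big)^{k+1}e^{-c|w_1|^2}1_{[1,2]}(s_1)\Big).
\]
Define
\[
\eta_\gamma(dz)=T^{-|\gamma|/2}\,T^{-(d+1)/2}\,\frac{\partial_{w_0}^\gamma g(0;\bar z)}{\gamma!}\,\lambda(dz).
\]
Integrals against $T^{-(d+1)/2}\lambda$ are Riemann sums in $\bar z$ with mesh $O(T^{-1/2})$. Hence $\|\eta_\gamma\|_T\le CT^{-|\gamma|/2}$, and the remainder above contributes at most $C([y]/\sqrt T)^{k+1}$ to the norm.

The polynomial $h_\gamma$ is the part of $H_\gamma$ of weighted degree $|\gamma|$. Thus $T^{-|\gamma|/2}H_\gamma(y)=h_\gamma(\bar y)+O(T^{-1/2})$ for $[y]\le\sqrt T/2$. Together with (\ref{eq:limit}), this proves (\ref{eq:expand}) for such $y$.

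If $[y]>\sqrt T/2$, then (\ref{eq:mom}) and the bound on the degree of $H_\gamma$ show that each term on the left of (\ref{eq:expand}) has norm at most $C([y]/\sqrt T)^{k+1}$.
\end{proof}

\subsection{Contraction of the unstopped part}

\begin{proof}[Proof of sufficiency in Theorem \ref{th:main}(ii) and (iii)]
Take scales $T_0\ge1$ and $T_j\ge2T_{j-1}$, and use $K_{T_j}$ and $K'_{T_j}$ in round $j$ of (\ref{eq:scheme}). We claim that
\begin{align}\label{eq:cancel}
\int H_\gamma\,d\alpha_{j,u}=\int H_\gamma\,d\alpha'_{j,u},\quad|\gamma|\le k,\ j\ge0 .
\end{align}
For $j=0$ this follows from (\ref{eq:harm}). It is preserved by a round because of (\ref{eq:KH}), and by stopping because the same measure is removed from both sides. All the integrals are finite by (\ref{eq:mom}).

Put
\[
N_j(u)=\|\alpha_{j,u}\|_{T_j}+\|\alpha'_{j,u}\|_{T_j}\ \ge\ \pi_j(u).
\]
The measures $\alpha_j$ and $\alpha'_j$ are mutually singular, so
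\[
N_j(u)=\|\alpha_{j-1,u}K_{T_j,u}-\alpha'_{j-1,u}K'_{T_j,u}\|_{T_j}.
\]
Insert the expansion of Lemma \ref{le:round} for both kernels. The polynomial terms cancel by (\ref{eq:cancel}), and we are left with
\begin{align}\label{eq:contract}
N_j(u)\le\big\{\varepsilon_k(T_j)+C_k(T_{j-1}/T_j)^{(k+1)/2}\big\}N_{j-1}(u).
\end{align}
Round $j$ is played with probability $\pi_{j-1}(u)$. Minkowski's inequality and (\ref{eq:mom}) therefore give
\begin{align}\label{eq:tau}
\{E_u(\tau^p)\}^{1/p}\le1+C_p\sum_{j\ge1}T_j\,\pi_{j-1}(u)^{1/p},
\end{align}
and the same bound holds for $\tau'$.

For (ii) we have $k=\lfloor2p\rfloor$, so there is $r$ with $p<r<(k+1)/2$. Choose $A\ge2$ such that $C_kA^{-(k+1)/2}\le A^{-r}/2$. Then choose $T_0$ such that $\varepsilon_k(T)\le A^{-r}/2$ for $T\ge T_0$, and put $T_j=A^jT_0$. By (\ref{eq:contract}), $\pi_j(u)\le CA^{-rj}$ uniformly in $u$. Hence the rules are finite and (\ref{eq:tau}) is bounded on $U$. This proves (ii).

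For (iii) we let $k$ increase in phases $k=2,3,\dots$. The rounds $K_T$ do not depend on $k$, but the norm does, so we write $N_j^{(k)}$. The preceding choice with $r=k/2$ provides a ratio $A_k\ge2$ and a threshold $T^{(k)}$. As long as the scales are at least $T^{(k)}$ and grow by the factor $A_k$, the quantity $T_j^{k/2}N_j^{(k)}(u)$ does not increase.

The measure $\alpha_{j,u}$ is dominated by the law of the sum after $j$ rounds played without stopping, and similarly for $\alpha'_{j,u}$. Since the scales at least double, (\ref{eq:mom}) and the Cauchy--Schwarz inequality give
\[
N_j^{(k)}(u)\le G_k\,\pi_j(u)^{1/2},
\]
where $G_k$ does not depend on $u$, $j$ or the scales.

Start with $T_0\ge\max(T^{(2)},A_2)$, and use the ratio $A_k$ in phase $k$. After at least one round, end this phase at an index $j$ for which
\[
T_j\ge\max(T^{(k+1)},A_{k+1}),\quad G_{k+1}\sup_u\pi_j(u)^{1/2}\le T_j^{-k/5}.
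\]
Such an index exists, because $\sup_u\pi_j(u)=O(T_j^{-k/2})$ while phase $k$ lasts. At this index and throughout phase $k+1$ we then have $\pi_i(u)\le T_i^{-k/5}$. Also $T_{i+1}\le T_i^2$ for all $i$. Consequently (\ref{eq:tau}) is bounded on $U$ for every $p$, which proves (iii).
\end{proof}

\section{EXAMPLES}

\subsection{Finitely many hypotheses}

Let $U=\{0,\dots,d\}$, with positive densities $f_0,\dots,f_d$. Take the distribution under $0$ as base measure, and put $y=(\log f_i/f_0)_{i=1}^d$. The points $\xi(u)$ are the origin and the unit vectors, and
\[
L(\xi)=\int f_0^{1-\xi_1-\dots-\xi_d}f_1^{\xi_1}\cdots f_d^{\xi_d}
\]
is the Hellinger transform. Condition (a) holds if all the R\'enyi divergences of some order greater than one are finite. Condition (b) holds with $\Lambda=\R^d$ if, for example, the densities are continuously differentiable on an interval and $1,y_1,\dots,y_d$ are linearly independent. Indeed, the map $(x_1,\dots,x_d)\mapsto\sum_iy(x_i)$ then has a nonzero Jacobian somewhere.

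By Corollary \ref{co:KL}, two such models are sequentially equivalent exactly when the corresponding rows of their Kullback--Leibler matrices are proportional. For two hypotheses every contact condition holds, so any two such models are equivalent by rules with all moments finite.

For three hypotheses, take a positive, even, continuously differentiable density on the circle, and suppose that its rotations by $0$ and $\pm2\pi/3$ are distinct. The contrasts which are constant in $x$ form a rotation-invariant proper subspace of a plane, and hence the zero subspace. Thus the above conditions hold. All six divergences are equal by symmetry, so any two models of this kind are sequentially equivalent. The expected sample sizes can be finite if and only if the single number
\[
\mathrm{Var}_0[\log(f_1/f_2)]/D(0,1)
\]
is the same for both.

\subsection{von Mises--Fisher and hyperboloid models}

Suppose that $d=m+1$ and that $U$ has a dense open subset which is an $m$-dimensional manifold smoothly immersed by $\xi$. With $g_{ab}$ the Fisher metric, we have $v_u\cdot\partial_a\xi=0$ and $v_u\cdot\partial_a\partial_b\xi=-g_{ab}$. Modulo the scores, the second derivative of the log-likelihood is therefore $g_{ab}$ times a single random variable. The model is thus totally exponential umbilic in the sense of Kumon et al. (2014). In this situation the likelihood functions alone determine the model up to sequential equivalence.

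\begin{corollary}
Any two models of finite type in such a frame are sequentially equivalent by rules with all moments bounded on $U$.
\end{corollary}

\begin{proof}
Both Wald hypersurfaces contain the immersed hypersurface, so they agree near each of its points. Contact of every order extends to all of $U$ by continuity. Now apply analyticity and Theorem \ref{th:main}(iii).
\end{proof}

For $U=S^m$, take $\Lambda=\R^{m+1}$ and $\xi(u)=u$. The von Mises--Fisher model with concentration $r$ has $y=rx$, and $\mu^{*2}$ is absolutely continuous. Its mean is $v_u=rr^\dagger u$, where $r^\dagger=I_{(m+1)/2}(r)/I_{(m-1)/2}(r)$. The normal model $N(r'u,I_{m+1})$ has $y=r'x$ and $v'_u=r'^2u$. For all $r,r'>0$ these models are sequentially equivalent by rules with all moments finite, and
\[
E_u[\tau]/E_u[\tau']=r'^2/(rr^\dagger).
\]
Likewise, any two hyperboloid models with different concentrations are equivalent in this sense on every closed ball of the hyperboloid.

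\subsection{An anisotropic curved exponential family}

Let $M$ be the model $N(\theta(u),I_3)$ with $\theta(u)=(u_1,u_2,u_1u_2)$ and $u\in[-1,1]^2$. It lies in the zero set of $R(\theta)=\theta_3-\theta_1\theta_2$. Let $\chi\ge0$ be a nonzero smooth function of compact support. For $k\ge1$, add $\epsilon R(-\partial)^{k+1}\chi$ to the standard normal density, with $\epsilon>0$ so small that the sum stays positive. The exponential family generated by this density has cumulant function $\psi_k$, where
\[
e^{\psi_k(\theta)}=e^{\psi(\theta)}+\epsilon R(\theta)^{k+1}\int e^{\theta\cdot x}\chi(x)\,dx,\quad\psi(\theta)=|\theta|^2/2 .
\]
Let $M_k$ be its subfamily along $\theta(u)$.

The models $M$ and $M_k$ have the common frame $\Lambda=\R^3\times\Z$, $\xi=(\theta,-\psi)$, and $V=V'=\R^4$. Their Wald hypersurfaces are the graphs of $-\psi$ and $-\psi_k$, which have contact of order exactly $k$. They are therefore sequentially equivalent, and for $p\ge1$ the rules can have finite $p$-th moments if and only if $p<(k+1)/2$. Every level of Theorem \ref{th:main} thus occurs.

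The models $M$ and $M_1$ have the same divergence, and hence the same metric and connections. The covariance of an observation from $M_1$ is $I_3+c(u)\nabla R\,\nabla R\tp$ with $c(u)>0$. The matrix $(\nabla R\cdot\partial_a\partial_b\theta)$ is indefinite, so its trace-free part with respect to $g_{ab}$ is nonzero. The squared anisotropy $\kappa^2$ of Kumon et al. (2014) is larger in $M_1$ than in $M$ by $c(u)$ times the squared norm of that part. Its role as an invariant therefore depends on the finiteness of the expected sample size.

\section{DISCUSSION}

For models of finite type in a common frame, the invariants of sequential sampling are the Taylor coefficients of one hypersurface along the model. The tangent planes give the conformal class of the divergence. The second fundamental forms become invariant once the expected sample size is finite, and each further half moment adds one order. The only other obstruction is the condition on codimensions in Theorem \ref{th:main}(i), which comes from recurrence and requires a discrete part in the frame.

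The two stopping rules can be repeated independently. Any sequential procedure which inspects the data at the ends of these blocks then has the same operating characteristic in both models. When the expected sample sizes are finite, their ratio is exactly the gauge function.

Several questions are not settled here. For hypersurfaces which are tangent but have different second fundamental forms, we have not determined which moments of order $p<1$ can be finite. We have not shown that coinciding hypersurfaces permit exponential tails, or that the randomization can be removed. Models whose log-likelihoods span an infinite-dimensional space are also outside the present results.

\section*{APPENDICES}

\subsection*{1\ \ Proof of Proposition \ref{pr:llt}}

A linear change of coordinates in $V$ reduces the first assertion to the case $\Gamma=\Lambda$ and accounts for $c_\Gamma$. Fourier transforms are taken on the dual group $\R^a\times(\R/2\pi\Z)^{d-a}$. Since the support of $\mu$ generates $\Lambda$, we have $\mathrm{Re}\,\hat\mu_u(\omega)<1$ for $\omega\ne0$. Compactness of $U$ and positivity of $B_u$ give, on each compact subset of the dual group,
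\begin{align*}
|E_ue^{i\omega\cdot Z_t}|=\exp\{t(\mathrm{Re}\,\hat\mu_u(\omega)-1)\}\le e^{-ct|\omega|^2}.\tag{A.1}
\end{align*}

The convolution of two bounded integrable densities is continuous. Hence (b) gives an $n$ for which $\mu^{*n}=\beta+\beta^\circ$, where $\beta^\circ\ge0$ and $\beta\ne0$ has a nonnegative smooth density of compact support. Uniformly in $u$, the mass of $\beta_u^\circ$ is at most $1-\delta$ for some $\delta>0$, and $|\hat\beta_u(\omega)|\le C(1+|\omega|)^{-d-1}$.

Let $N_t$ be the Poisson count, and remove from the law of $Z_t$ the measure
\[
\sum_{j\ge0}\ \sum_{0\le i<n}P(N_t=nj+i)\,\mu_u^{*i}*(\beta_u^\circ)^{*j}.
\]
Its mass is $O(e^{-ct})$. The remaining measure is nonnegative and has transform
\[
\sum_{j\ge0}\ \sum_{0\le i<n}P(N_t=nj+i)\,\hat\mu_u^{\,i}\{(\hat\beta_u+\hat\beta_u^\circ)^j-(\hat\beta_u^\circ)^j\}.
\]
Outside a compact set we have $|\hat\beta_u|\le\delta/2$. There the expression in braces has modulus at most $j|\hat\beta_u|(1-\delta/2)^{j-1}$, so the integral of the transform is $O(e^{-ct})$.

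On the compact set, the transform differs from $\exp\{t(\hat\mu_u-1)\}$ by $O(e^{-ct})$. Near zero,
\[
\hat\mu_u(\omega)-1=i\omega\cdot v_u-\tfrac12\omega\tp B_u\omega+O(|\omega|^3)
\]
uniformly in $u$. Fourier inversion, rescaling of $\omega$ by $\sqrt t$, and the bound (A.1) now give (\ref{eq:llt}).

For (\ref{eq:return}), project $\Gamma/\Gamma_0$ onto its free part $\Z^q$. The projected steps generate $\Z^q$, so (A.1) holds for them on the whole $q$-dimensional torus. Integration bounds every point probability by $C(1+t)^{-q/2}$.

\subsection*{2\ \ Proof of (\ref{eq:limit})}

All estimates below are uniform in $u$ and in $[y]\le\sqrt T/2$, and we write $v=v_u$. By Chebyshev's inequality, the first increment of the round satisfies $|z_0/\sqrt T-v|\le T^{-1/8}$ with probability tending to one. Condition on such a $z_0$. Then
\[
\hat v=v+o(1),\quad z_0^\perp=o(\sqrt T),\quad s(z_0)=o(T),\quad\hat s=s(y)+o(T).
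\]
The second observation period has a duration which is uniform on an interval $I$ with endpoints
\[
\frac{T-s(y)}{|v|}+o(T),\quad\frac{2T-s(y)}{|v|}+o(T).
\]
By Proposition \ref{pr:llt}, the conditional law of the final sum dominates the measure with $\lambda$-density
\begin{align*}
\frac{|\hat v|}{T}\int_Ip_{u,t}(w)\,dt,\quad w=z-y-z_0 .\tag{A.2}
\end{align*}

Fix a small $\delta>0$, and let $A_\delta$ be the set of $z$ with $|w_1|\le1/\delta$ and $1+\delta\le s_1\le2-\delta$. For $z\in A_\delta$, the time $t_0=s(w)/|v|$ lies in $I$ at a distance of order $T$ from its endpoints. Put $t=t_0+h\sqrt{t_0}$. For bounded $h$, (\ref{eq:llt}) gives
\[
p_{u,t}(w)=t_0^{-d/2}\big\{\varphi_{B_u}(w^\perp/\sqrt{t_0}-hv)+o(1)\big\}.
\]
By (\ref{eq:Sigma}), the marginal of $\varphi_{B_u}$ on $e^\perp$ has covariance $|v|\Sigma_u$. Thus
\[
\int_{-\infty}^\infty\varphi_{B_u}(x-hv)\,dh=|v|^{-1}\varphi_{|v|\Sigma_u}(x),\quad x\in e^\perp .
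\]
Integrate over $|h|\le h_0$, and let first $T$ and then $h_0$ tend to infinity. It follows that on $A_\delta$ the density (A.2) is at least
\[
(1-o(1))\,T^{-1}\varphi_{s(w)\Sigma_u}(w^\perp)=(1-o(1))\,T^{-(d+1)/2}g(\bar y;\bar z).
\]
Averaging over $z_0$ gives $K_{T,u}(y,\cdot)\ge(1-o(1))Q_{T,u}(y,\cdot)$ on $A_\delta$.

By Riemann summation, $Q_{T,u}(y,\Lambda)\to1$ and $Q_{T,u}(y,\Lambda\setminus A_\delta)\le C\delta+o(1)$. Since $K_{T,u}(y,\cdot)$ is a probability measure and $\delta$ is arbitrary, the total variation distance between the two measures tends to zero. The square of the weight $(1+[z]/\sqrt T)^{k+1}$ has a bounded integral under both, by (\ref{eq:mom}) and (\ref{eq:Q}). The Cauchy--Schwarz inequality now gives (\ref{eq:limit}).

\begin{thebibliography}{99}

\bibitem{B} Blackwell, D. (1951). Comparison of Experiments, In {\it Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 93--102, Berkeley: University of California Press.

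\bibitem{CF} Chung, K. L. and Fuchs, W. H. J. (1951). On the Distribution of Values of Sums of Random Variables, {\it Memoirs of the American Mathematical Society} 6: 1--12.

\bibitem{G} Gut, A. (2009). {\it Stopped Random Walks: Limit Theorems and Applications}, 2nd edition, New York: Springer.

\bibitem{HP} Harvey, N. and Peres, Y. (2011). An Invariant of Finitary Codes with Finite Expected Square Root Coding Length, {\it Ergodic Theory and Dynamical Systems} 31: 77--90.

\bibitem{KS} Keane, M. and Smorodinsky, M. (1979). Bernoulli Schemes of the Same Entropy Are Finitarily Isomorphic, {\it Annals of Mathematics} 109: 397--406.

\bibitem{KTT1} Kumon, M., Takemura, A. and Takeuchi, K. (2011). Conformal Geometry of Statistical Manifold with Application to Sequential Estimation, {\it Sequential Analysis} 30: 308--337.

\bibitem{KTT2} Kumon, M., Takemura, A. and Takeuchi, K. (2014). Conformal Geometry of Sequential Test in Multidimensional Curved Exponential Family, arXiv:1406.7773.

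\bibitem{K} Kurose, T. (1994). On the Divergences of 1-Conformally Flat Statistical Manifolds, {\it Tohoku Mathematical Journal} 46: 427--433.

\bibitem{LM} Letac, G. and Mora, M. (1990). Natural Real Exponential Families with Cubic Variance Functions, {\it Annals of Statistics} 18: 1--37.

\bibitem{LL} Li, Z. and Liu, T. (2026). Ranking Experiments under Sequential Sampling, arXiv:2608.19897.

\bibitem{MPST} Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell Dominance in Large Samples to R\'enyi Divergences and Back Again, {\it Econometrica} 89: 475--506.

\bibitem{NS} Ney, P. and Spitzer, F. (1966). The Martin Boundary for Random Walk, {\it Transactions of the American Mathematical Society} 121: 116--132.

\bibitem{OAT} Okamoto, I., Amari, S. and Takeuchi, K. (1991). Asymptotic Theory of Sequential Estimation: Differential Geometrical Approach, {\it Annals of Statistics} 19: 961--981.

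\bibitem{P} Parry, W. (1979). Finitary Isomorphisms with Finite Expected Code Lengths, {\it Bulletin of the London Mathematical Society} 11: 170--176.

\bibitem{R} Rost, H. (1971). The Stopping Distributions of a Markov Process, {\it Inventiones Mathematicae} 14: 1--16.

\bibitem{S} Stone, C. (1967). On Local and Ratio Limit Theorems, In {\it Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, vol.\ II, part 2, 217--224, Berkeley: University of California Press.

\bibitem{T} Torgersen, E. (1991). {\it Comparison of Statistical Experiments}, Cambridge: Cambridge University Press.

\bibitem{W} Wald, A. (1944). On Cumulative Sums of Random Variables, {\it Annals of Mathematical Statistics} 15: 283--296.

\end{thebibliography}
\end{document}
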